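# Deep ResNet Is Stable Under All Activation Patterns Exactly When $\tau=O(1/\sqrt{L\log\log L})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yu, Yi, Chen and Liu showed that a random ResNet with $L$ blocks and scaling factor $\tau=O(1/\sqrt L)$ has a bounded Jacobian under the activation pattern of a fixed input. We determine how far this bound extends to patterns that may depend on all the weights. It fails at $\tau=1/\sqrt L$, however wide the network is. For every width $m\ge2$, the largest Jacobian norm over all patterns is
$$(\log L)^{\frac2\pi\left(1-\frac1m\right)+o(1)}.$$
We prove matching upper and lower bounds, with the exact constant, for all small $\tau$ and uniformly in width and depth. The sharp factor for stability under all patterns is $1/\sqrt{L\log\log L}$, whereas earlier bounds of this kind required $\tau=O(1/L)$. The same threshold decides whether the network, with its random weights frozen, is a universal approximator through its biases alone.

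## 1 Introduction

A residual network [2] adds a parametric branch to an identity map in each block. The size of this branch decides whether signals stay bounded at large depth. Zhang, Yu, Yi, Chen and Liu [1] analyzed the block
$$h_l=\phi(h_{l-1}+\tau W_lh_{l-1}),\tag{1}$$
where $\phi$ is the ReLU and $W_l$ is Gaussian. Their results rest on a bound for the Jacobian
$$D_L(\mathbf I+\tau W_L)\cdots D_1(\mathbf I+\tau W_1),\tag{2}$$
where the diagonal matrix $D_l$ records which neurons are active. For a fixed input at initialization, (2) is bounded if $\tau=O(1/\sqrt L)$ [1, Theorem 1].

That proof reveals the layers one at a time, so it needs $D_l$ to be independent of the later weights. After one gradient step this independence is lost. Lemma 3 of [1] addresses the issue by a union bound over the iterates. However, the iterates are themselves functions of the initialization, so a bound proved for a fixed perturbation does not cover them. A bound valid for every pattern would cover them, and would also cover every input and every bias. This leads to our question.

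> For which $\tau$ is the product (2) bounded under all activation patterns at once?

We answer it with the following results.

- The logarithm of the largest norm of (2) is asymptotic to $\frac2\pi(1-\frac1m)\,\tau^2L\log\log(1/\tau)$. So the bound of [1] extends to all patterns if and only if $\tau=O(1/\sqrt{L\log\log L})$.
- If the $D_l$ are only assumed to be diagonal with $\|D_l\|\le1$, the threshold drops to $\tau=O(1/L)$.
- For $\tau=O(1/\sqrt L)$, tuning only the biases gives universal approximation if and only if $\tau^2L\log\log L\to\infty$. Width $d+3$ suffices in input dimension $d$.

The construction behind the lower bound keeps neuron 1 active throughout. While another neuron $j$ is active, it collects signal from neuron 1 through the entries $(W_s)_{j1}$ and returns it through later entries $(W_t)_{1j}$. Switching $j$ off erases its content. A law of the iterated logarithm lets us cover almost all layers by stretches on which the returned signal is unusually large. Each neuron contributes a share of order $1/m$, but the $m-1$ neurons can be scheduled separately. This is why width does not average the effect away.

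The upper bound must show that none of the $2^{mL}$ patterns does better. We expand (2) in powers of $\tau$ on short blocks. Only the quadratic term matters, and we reduce it to the same scheduling problem with no loss in the constant.

### 1.1 Related works

The scale $1/\sqrt L$ has been studied for fixed inputs at initialization [1, 5, 6, 7]. Recent work treats correlated weights [8] and large-scale limits of training [9]. These papers do not maximize over activation patterns. To our knowledge, the only earlier estimate for (2) that holds for all patterns is $\prod_l(1+\tau\|W_l\|)$. It requires $\tau=O(1/L)$, the regime of [3, 4].

The maximum over patterns is a standard bound on the Lipschitz constant [10, 11]. Lipschitz constants of random feedforward networks are estimated in [12]. Williams et al. [17] proved universality with random weights and learned biases by letting the width grow. Our universality proof uses the register layout of Kidger and Lyons [18].

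Three ideas come from probability.

- Gassiat [13] amplified one coordinate of a two-dimensional reflected equation by repeatedly resetting the other, in order to prove non-uniqueness. This is the closest precedent for our construction.
- Taylor [14] found the exact variation of Brownian motion, and Lewko and Lewko [15] showed that the square variation of a random walk is asymptotic to $2n\log\log n$. Our Lemma 3 adapts their covering strategy to iterated sums.
- Our control of the higher-order terms follows the idea of Lyons' extension theorem [16].

## 2 Preliminaries

We use the residual blocks and initialization of [1], with the following notation.

- **Weights.** The matrices $W_l\in\mathbb R^{m\times m}$, with $m\ge2$, have independent $\mathcal N(0,1/m)$ entries. Put $X_l=\tau W_l$ and $G_l=\sqrt m\,W_l$.
- **Patterns.** A pattern $D=(D_l)$ is a sequence of diagonal matrices with entries in $\{0,1\}$. Gate $j$ is *open* at layer $l$ if $(D_l)_{jj}=1$.
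- **Jacobians.** For an interval $I=\{a,\dots,b\}$, let $J_I(D)=D_b(\mathbf I+X_b)\cdots D_a(\mathbf I+X_a)$. Empty products equal $\mathbf I$.
- **Worst-case norms.** Let $\Lambda_I=\max_D\|J_I(D)\|$, $\Lambda_L=\Lambda_{[L]}$ and $\Lambda_L^*=\max_{I\subseteq[L]}\Lambda_I$.

Here $\|\cdot\|$ is the spectral norm and $[L]=\{1,\dots,L\}$. The norm of $J_I$ is convex in each $D_l$, so allowing gate values in $[0,1]$ does not change $\Lambda_I$. We write
$$\ell=\log\log(1/\tau),\qquad \theta_n=\tau^2n\ell,\qquad \kappa_m=\frac2\pi\Big(1-\frac1m\Big).$$

For a random matrix, $\|\cdot\|_{L^p}$ is the $L^p$ norm of its spectral norm. Constants $C$ may depend on parameters declared fixed, but never on $m,n,L$ or $\tau$. In the proofs, $o(1)$ refers to $\tau\to0$ and is uniform in $m$ and $L$, except in Appendix B, where it refers to $n\to\infty$.

## 3 Stability of ResNet Under All Activation Patterns

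### 3.1 All Jacobians are bounded if $\tau=O(1/\sqrt{L\log\log L})$

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $\tau_0>0$ with the following property. For all $\tau\le\tau_0$, $m\ge2$ and $L\ge1$, with probability at least $1-e^{-m/\epsilon}$,*
$$\log\Lambda_L^*\le(\kappa_m+\epsilon)\,\tau^2L\log\log(1/\tau)+\epsilon.$$

*Proof outline.* Take a block of $n$ layers with $\theta_n$ close to a small constant $\delta$, and expand its Jacobian in the $X_l$. Uniformly over patterns, the linear term is $O(\tau\sqrt n)=o(1)$. The quadratic term is at most about $\kappa_m\delta$, and the remainder is $O(\delta^{3/2})$. These bounds hold in $L^p$ with $p$ proportional to $m$, and they multiply across independent blocks. Appendix C gives the details. ∎

The event in Theorem 1 also controls perturbations that depend on the initialization.

**Corollary 1.** *For all gates with values in $[0,1]$, all $W_l'$ with $\|W_l'\|\le\tau\omega$, and all $1\le a\le b\le L$,*
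$$\big\|D_b(\mathbf I+\tau W_b+\tau W_b')\cdots D_a(\mathbf I+\tau W_a+\tau W_a')\big\|\le\Lambda_L^*\exp(\Lambda_L^*\tau^2L\omega).$$

*Proof.* Expand in the $W_l'$. There are at most $\binom Lj$ terms containing $j$ perturbations. Each has $j+1$ unperturbed segments, and so has norm at most $(\Lambda_L^*)^{j+1}(\tau^2\omega)^j$. ∎

The convergence theorem of [1] assumes $\tau=O(1/(\sqrt L\log m))$ and $m=\Omega(L^7)$. In that range, for $\omega\le1$, the bound of Corollary 1 tends to $1$ in probability as $m\to\infty$. This supplies the uniform version of [1, Lemma 3] needed there.

### 3.2 A matching converse at every width

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $\tau_0>0$ with the following property. For all $\tau\le\tau_0$, $m\ge2$ and $L\ge1$, with probability at least $1-\epsilon$,*
$$\log\Lambda_L\ge(\kappa_m-\epsilon)\,\tau^2L\log\log(1/\tau)-\epsilon.$$

*Proof outline.* Keep gate 1 open on a block of $n$ layers. The closing times of gate $j$ cut the block into intervals $I$. To second order, neuron $j$ adds
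$$\frac{\tau^2}m\sum_I\ \sum_{s<t\text{ in }I}(G_t)_{1j}(G_s)_{j1}$$
to the $(1,1)$ entry of the Jacobian. The best partition makes the double sum asymptotic to $\frac2\pi n\log\log n$. The constant $2/\pi$ is the norm of the integration operator on $L^2[0,1]$. We sum over $j\ge2$ and concatenate the blocks. Appendix D gives the details. ∎

**Corollary 2.** *Let $L\to\infty$ and $\tau\to0$, and let $m\ge2$ depend on $L$ arbitrarily. Fix $c>0$.*

1. *If $\tau=c/\sqrt L$, then $\log\Lambda_L/\log\log L-c^2\kappa_m\to0$ in probability.*
2. *If $\tau=c/\sqrt{L\log\log L}$, then $\Lambda_L-e^{c^2\kappa_m}\to0$ in probability.*
3. *$\Lambda_L$ is bounded in probability if and only if $\tau^2L\log\log L=O(1)$.*

*Proof.* In the first two cases $\ell/\log\log L\to1$, and Theorems 1 and 2 apply. The third claim follows by comparison with the second case, because $\tau^2\ell$ is increasing for small $\tau$ and $\kappa_m\ge1/\pi$. ∎

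### 3.3 Comparison with signed gates

For gates independent of the later weights, the argument of [1] needs only $\|D_l\|\le1$. For arbitrary gates, nonnegativity is essential. Let $\Lambda_L^\pm$ be the maximum of $\|J_{[L]}(D)\|$ over diagonal $D_l$ with entries in $[-1,1]$.

**Proposition 1.** *For every $\epsilon\in(0,1)$ there are $c,\tau_0>0$ such that, for all $\tau\le\tau_0$, $m\ge2$ and $L\ge1$, with probability at least $1-\epsilon$,*
$$c\,\tau L-1\le\log\Lambda_L^\pm\le\tau L/c.$$

The proof is in Appendix D. The three classes of gates have three different thresholds.

| Gates | Sharp order of $\tau$ |
|---|---|
| Those of a fixed input at initialization [1] | $L^{-1/2}$ |
| Arbitrary, with values in $[0,1]$ | $(L\log\log L)^{-1/2}$ |
| Arbitrary, with values in $[-1,1]$ | $L^{-1}$ |

## 4 Universal Approximation with Frozen Weights

Every pattern occurs in an actual network once biases are present. Let $\Phi_b$ be the map $h_0\mapsto h_L$ defined by
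$$h_l=\phi(h_{l-1}+\tau W_lh_{l-1}+b_l).$$

**Proposition 2.** *For every pattern $D$ and every bounded set $\mathcal K$, there are biases $b$ and a vector $o$ such that $\Phi_b(h)=J_{[L]}(D)h+o$ on $\mathcal K$. Moreover, for every $r>0$,*
$$\max\Big\{\mathrm{Lip}(\Phi_b):\ \textstyle\sum_l\|b_l\|\le r\Big\}=\Lambda_L.$$

*Proof.* Choose the biases layer by layer. The incoming values are bounded on $\mathcal K$, so a large positive bias opens a gate on all of $\mathcal K$, and a large negative one closes it. This proves the first claim.

We always have $\phi(g)-\phi(g')=D(g-g')$ for some diagonal $D$ with entries in $[0,1]$. Hence $\mathrm{Lip}(\Phi_b)\le\Lambda_L$ for every $b$. Realizing a maximizing pattern on a ball gives equality. Finally, $\Phi_{sb}(sh)=s\Phi_b(h)$ for $s>0$, so shrinking the biases preserves the Lipschitz constant. ∎

Above the threshold, the biases can produce any continuous nonnegative function. For $x\in[0,1]^d$, let $f_b(x)$ be coordinate $d+1$ of $\Phi_b(x,0,\dots,0)$.

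**Theorem 3.** *Fix $d\ge1$. Let $L\to\infty$ with $m=m_L\ge d+3$ and $\tau^2L=O(1)$. The following are equivalent.*

1. *For every continuous $f:[0,1]^d\to[0,\infty)$, we have $\inf_b\|f_b-f\|_\infty\to0$ in probability.*
2. *$\tau^2L\log\log L\to\infty$.*

*Proof outline.* Theorem 1 and Proposition 2 give necessity. For sufficiency, the construction of Theorem 2 can be aimed at any rank-one matrix. It therefore produces shears, which together with single ReLU steps evaluate any two-layer network. Appendix E gives the details. ∎

## 5 Conclusion

The spectral bound of [1] extends to all activation patterns at the price of a factor $\sqrt{\log\log L}$ in $\tau$, and this price is necessary at every width $m\ge2$. At $\tau=1/\sqrt L$ the network is stable at each fixed input, yet its biases can make it approximate any continuous nonnegative function.

The divergence is slow, so these results mark the limit of uniform arguments and do not predict instability at practical depths. We do not claim that gradient descent reaches the worst patterns, or that Lemma 3 of [1] is false for the patterns it does reach.

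## Appendix A. Useful Lemmas

Write $\|Y\|_{\psi_1}=\inf\{c>0:\mathbb Ee^{|Y|/c}\le2\}$. We use the following standard facts [19].

- **Bernstein.** If $Y_1,\dots,Y_N$ are independent with $\|Y_i\|_{\psi_1}\le1$, then $\|\sum_i(Y_i-\mathbb EY_i)\|_{\psi_1}\le C\sqrt N$.
- **Gaussian concentration.** A 1-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\|Y-\mathbb EY\|_{L^p}\le C\sqrt p$.
- **Sudakov–Fernique.** If every increment of one centered Gaussian process has variance at most that of the corresponding increment of another, then its expected supremum is at most that of the other.
- **Nets.** For $\epsilon<1/2$, the unit sphere of $\mathbb R^k$ has an $\epsilon$-net of size at most $(3/\epsilon)^k$. Every $k\times k$ matrix satisfies $\|M\|\le(1-2\epsilon)^{-1}\max u^\top Mv$, with $u,v$ ranging over the net.
- **Gaussian matrices.** $\mathbb E\|W_l\|\le2$.

The first lemma is a form of Cairoli's inequality [20].

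**Lemma 1.** *Let $\omega_1,\dots,\omega_N$ be independent, and let $\mathcal F_I=\sigma(\omega_l:l\in I)$. Suppose $Y\ge0$ and $0\le Y_I\le\mathbb E[Y\mid\mathcal F_I]$ for every interval $I\subseteq[N]$. Then $\mathbb E\max_IY_I^p\le16\,\mathbb EY^p$ for $p\ge2$.*

*Proof.* By independence, $\mathbb E[Y\mid\mathcal F_{[a,b]}]=\mathbb E\big[\mathbb E[Y\mid\mathcal F_{[a,N]}]\mid\mathcal F_{[1,b]}\big]$. Hence
$$\max_IY_I\le\max_b\,\mathbb E\Big[\max_a\mathbb E[Y\mid\mathcal F_{[a,N]}]\ \Big|\ \mathcal F_{[1,b]}\Big].$$
Apply Doob's inequality twice, and use $(p/(p-1))^{2p}\le16$. ∎

**Lemma 2.** *Let $\tau\le1$ and $\gamma=\prod_{l\le n}(1+(X_l)_{11})$. Then $\|\log|\gamma|\|_{L^2}\le C(\tau\sqrt n+\tau^2n)$.*

*Proof.* Let $g\sim\mathcal N(0,1)$ and $\sigma\le1$. Both $|\mathbb E\log|1+\sigma g||$ and $\mathbb E\log^2|1+\sigma g|$ are at most $C\sigma^2$. On $|\sigma g|\le1/2$ this follows from Taylor's formula and symmetry. The complement contributes an amount exponentially small in $\sigma^{-2}$, since the logarithmic singularity is square integrable. Now sum $n$ independent terms with $\sigma=\tau/\sqrt m$. ∎

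## Appendix B. The Best Schedule for One Neuron

Let $\xi_s,\eta_s$, for $s\ge1$, be independent standard Gaussians. Define
$$A_I=\sum_{s<t\text{ in }I}\xi_s\eta_t,\qquad V_n=\max_{\mathcal P}\sum_{I\in\mathcal P}A_I,\qquad \ell_n=\log\log(n+16).$$
The maximum is over partitions $\mathcal P$ of $[n]$ into intervals. The partition into singletons shows that $V_n\ge0$.

**Lemma 3.**

(a) *For fixed $\alpha>2/\pi$ and all $n$, we have $\|(V_n-\alpha n\ell_n)_+\|_{\psi_1}\le Cn$.*

(b) *$V_n/(n\ell_n)\to2/\pi$ in $L^2$.*

*Proof.* **One interval.** If $|I|=N\ge2$, then $A_I$ is the bilinear form of the triangular all-ones matrix of order $N-1$. Its singular values are
$$\sigma_i=\Big(2\sin\frac{(2i-1)\pi}{4N-2}\Big)^{-1},\qquad 1\le i<N.$$
From $x-x^3/6\le\sin x\le x$ we get $(2N-1)/\pi\le\sigma_1\le2N/\pi$. Also $\sum_i\sigma_i^2\le N^2/2$.

The variable $A_I$ has the law of $\sum_i\sigma_ig_ig_i'$, with independent standard Gaussians $g_i,g_i'$. So for fixed $0<\beta<\pi/2$,
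$$\mathbb Ee^{\beta A_I/N}=\prod_i(1-\beta^2\sigma_i^2/N^2)^{-1/2}\le C.$$
For $I'\subseteq I$ we have $\mathbb E[A_I\mid\mathcal F_{I'}]=A_{I'}$. By Jensen's inequality, Lemma 1 applies with $p=2$ and $Y_{I'}=e^{\beta A_{I'}/(2N)}$. It gives
$$\mathbb P\Big(\max_{I'\subseteq I}A_{I'}>x|I|\Big)\le Ce^{-\beta x}.\tag{3}$$

**Part (a).** For $k,i\ge0$, let $\mathcal C_{k,i}$ be the class of intervals $(a,b]$ with
$$i2^k\le a<(i+1)2^k,\qquad 2^k\le b-a<2^{k+1}.$$
Put $M_{k,i}=\max_{I\in\mathcal C_{k,i}}A_I/|I|$.

Choose $\zeta>0$ and $\beta<\pi/2$ with $(1+2\zeta)/\beta=\alpha$. Round the endpoints of each interval in $\mathcal C_{k,i}$ outward to multiples of $\lceil\zeta2^k\rceil$. This multiplies its length by at most $1+2\zeta$, and produces at most $C$ distinct intervals. By (3),
$$\mathbb P(M_{k,i}>x)\le Ce^{-x/\alpha}\qquad(x\ge0).$$
Thus $Y_{k,i}=(M_{k,i}-\alpha\ell_n)_+$ satisfies $\mathbb EY_{k,i}\le C/\log(n+16)$ and $\|Y_{k,i}\|_{\psi_1}\le C$.

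A partition contains at most one interval from each class. Therefore
$$(V_n-\alpha n\ell_n)_+\le\sum_{2^k\le n}2^{k+1}\sum_{0\le i<n/2^k}Y_{k,i}.$$
There are at most $1+\log_2n$ values of $k$, so the right side has mean at most $Cn$. For fixed $k$, the $Y_{k,i}$ with $i$ in one residue class modulo 3 are independent. By Bernstein's inequality, the centered right side has $\psi_1$ norm at most
$$\sum_{2^k\le n}C2^k\sqrt{n/2^k}\le Cn.$$

**Part (b).** Fix $0<\alpha<2/\pi$. Call an index *good* if it is the first element of an interval $I$ with $|I|\le\sqrt n$ and $A_I\ge\alpha|I|\ell_n$. We show that index 1, and hence each given index, is good with probability $1-o(1)$.

Let $\rho=\lceil\log n\rceil$, $N_k=\rho^k$ and $K=\lfloor\log n/(2\log\rho)\rfloor$. The variables $B_k=A_{(N_{k-1},N_k]}$, for $1\le k\le K$, are independent.

The difference $A_{[N_k]}-B_k$ is a sum of at most $N_{k-1}N_k$ orthonormal terms. By Chebyshev's inequality, $|A_{[N_k]}-B_k|\le N_k$ for all $k\le K$, except with probability at most $K/\rho=o(1)$.

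The top singular value for $B_k$ is $(1-o(1))2N_k/\pi$, uniformly in $k$. The other terms of its singular value expansion have a symmetric sum, independent of the first term. Hence
$$\mathbb P\big(B_k\ge(\alpha\ell_n+1)N_k\big)\ge\tfrac12\,\mathbb P\Big(g_1\ge\sqrt{(\pi\alpha/2+o(1))\ell_n}\Big)^2=(\log n)^{-\pi\alpha/2-o(1)}.$$
Since $K=(\log n)^{1-o(1)}$ and $\pi\alpha/2<1$, one of these events occurs with probability $1-o(1)$. This proves the claim about good indices.

Now scan $[n]$ from the left. At a good index not exceeding $n-\sqrt n$, take a witnessing interval and continue after it. At any other index take a singleton. The expected number of indices that are not good is $o(n)$, so the expected number of singletons is $o(n)$. The remaining intervals each contribute at least $\alpha\ell_n$ per index. Thus $(\alpha-V_n/(n\ell_n))_+\to0$ in probability, and also in $L^2$ because it is bounded. Let $\alpha\uparrow2/\pi$ and combine this with (a). ∎

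## Appendix C. Spectral Norm Bound for All Patterns

### C.1 Expansion on a short block

Write $D_{s:t}=\prod_{s\le l\le t}D_l$. Split $J_{[n]}(D)=P+F+Q+R$ into its parts of degree $0$, $1$, $2$ and at least $3$ in the $X_l$. Then
$$P=D_{1:n},\qquad F=\sum_sD_{s:n}X_sD_{1:s-1},\qquad Q=\sum_{s<t}D_{t:n}X_tD_{s:t-1}X_sD_{1:s-1}.$$

Fix $\nu\ge1$ and let $p=\nu m$. Let $f_n,q_n,r_n$ be the $L^p$ norms of $\max_D\|F\|$, $\max_D\|Q\|$ and $\max_D\|R\|$.

**Lemma 4.** *$f_n\le C\tau\sqrt n$.*

*Proof.* For unit vectors $u,v$, put $u_s=D_{s:n}u$ and $v_s=D_{1:s-1}v$. Then
$$u^\top Fv=\frac\tau{\sqrt m}\sum_su_s^\top G_sv_s.$$
Vectors of norm at most one satisfy
$$\|u_sv_s^\top-u_s'v_s'^\top\|_F^2\le2\|u_s-u_s'\|^2+2\|v_s-v_s'\|^2.$$
Let $g_s,g_s'$ be independent standard Gaussian vectors. By Sudakov–Fernique,
$$\mathbb E\max_D\|F\|\le\frac{\sqrt2\,\tau}{\sqrt m}\,\mathbb E\sup_{D,u,v}\sum_s\big(\langle g_s,u_s\rangle+\langle g_s',v_s\rangle\big).$$

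As a function of $s$, the coordinate $u_s(j)$ is zero up to some time and equals $u(j)$ afterwards. So
$$\sum_s\langle g_s,u_s\rangle\le\Big(\sum_j\max_a\Big(\sum_{a<s\le n}g_s(j)\Big)^2\Big)^{1/2}.$$
By Doob's inequality, the right side has mean at most $2\sqrt{mn}$. The same holds for the sum with $v_s$. Thus $\mathbb E\max_D\|F\|\le4\sqrt2\,\tau\sqrt n$.

Finally, $\max_D\|F\|$ is a $\tau\sqrt{n/m}$-Lipschitz function of $(G_s)$. Gaussian concentration with $p=\nu m$ finishes the proof. ∎

The next identity is used for both the upper and the lower bound. Let $S$ be the set of gates that stay open throughout $[n]$, so that $P$ is the projection onto $\mathbb R^S$. For $j\notin S$, cut $[n]$ after each layer at which gate $j$ is closed, and call the resulting partition $\mathcal P_j$.

For unit vectors $u,v\in\mathbb R^S$, put $\xi_s=G_sv$ and $\eta_s=G_s^\top u$. Then
$$u^\top Qv=\frac{\tau^2}m\Big(\sum_{j\notin S}\sum_{I\in\mathcal P_j}A_I^j+H\Big),\tag{4}$$
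where
$$A_I^j=\sum_{s<t\text{ in }I}\xi_s(j)\eta_t(j),\qquad H=\sum_{s<t}\langle P\xi_s,\eta_t\rangle.$$

For fixed $(S,u,v)$, the variables $\xi_s(j),\eta_s(j)$ with $j\notin S$ are independent standard Gaussians. Indeed, $\xi_s(j)$ uses the entries of $G_s$ in $\{j\}\times S$, and $\eta_s(j)$ uses those in $S\times\{j\}$. These sets are all disjoint. We write $V^j$ for the resulting independent copies of $V_n$.

**Lemma 5.** *For fixed $\epsilon>0$, we have $q_n\le(\kappa_m+\epsilon)\tau^2n\ell_n+C\tau^2n$.*

*Proof.* **Step 1: the coordinates that stay open.** Let $q_n^\circ$ be the $L^p$ norm of $\max_D\|PQP\|$. Fix a nonempty $S$ and unit vectors $u,v\in\mathbb R^S$.

The sum $H$ is a martingale with conditionally Gaussian increments. Their variances are $\|\Xi_{t-1}\|^2$, where $\Xi_t=\sum_{s\le t}P\xi_s$. Apply Cauchy–Schwarz against the exponential martingale, and then Jensen's inequality in $t$. For $|\lambda|=1/(4n)$ this gives
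$$\mathbb Ee^{\lambda H}\le\Big(\mathbb Ee^{2\lambda^2\sum_t\|\Xi_{t-1}\|^2}\Big)^{1/2}\le\max_{t\le n}\Big(\mathbb Ee^{2\lambda^2n\|\Xi_t\|^2}\Big)^{1/2}\le(4/3)^{m/4}.$$

Fix a small $\epsilon'>0$. Let $\alpha=2/\pi+\epsilon'$ and
$$Z_{S,u,v}=|H|+\sum_{j\notin S}(V^j-\alpha n\ell_n)_+.$$
By Lemma 3(a), independence of the $V^j$, and Cauchy–Schwarz, we have $\mathbb E\exp(Z_{S,u,v}/(Cn))\le2^m$.

Let $Z$ be the maximum of $Z_{S,u,v}$ over all nonempty $S$ and all $u,v$ in an $\epsilon'$-net of the sphere of $\mathbb R^S$. There are at most $2^m(3/\epsilon')^{2m}$ such triples. Hence $\mathbb P(Z>Cn(m+x))\le e^{-x}$ for $x\ge0$, and so $\|Z\|_{L^p}\le Cnm$.

If $S$ is empty, then $PQP=0$. Otherwise at most $m-1$ indices lie outside $S$. So (4) gives, for every pattern,
$$\|PQP\|\le\frac{\tau^2}{(1-2\epsilon')m}\big((m-1)\alpha n\ell_n+Z\big).$$
Taking $\epsilon'$ small enough, we obtain
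$$q_n^\circ\le(\kappa_m+\epsilon/2)\tau^2n\ell_n+C\tau^2n.\tag{5}$$

**Step 2: all coordinates.** Fix $K\ge64$. For $n\ge K$, split $[n]$ into $K$ consecutive blocks of sizes $1\le n_k\le2n/K$. Let $P_k,F_k,Q_k$ be their expansion terms. Let $P_{<k}$ and $P_{>k}$ be the products of the projections of the earlier and the later blocks. Then
$$\Big\|Q-\sum_kP_{>k}Q_kP_{<k}\Big\|\le\sum_{k<k'}\|F_k\|\,\|F_{k'}\|.$$

For unit vectors $u,v$, put $u_k=P_{>k}u$ and $v_k=P_{<k}v$. We have
$$|u_k^\top Q_kv_k|\le\|P_kQ_kP_k\|+\|Q_k\|\big(\|(\mathbf I-P_k)u_k\|+\|(\mathbf I-P_k)v_k\|\big).$$
The vector $(\mathbf I-P_k)v_k$ is the restriction of $v$ to the gates that first close in block $k$. These sets are disjoint, so $\sum_k\|(\mathbf I-P_k)v_k\|^2\le1$. The same holds for $u$, using last closings. By Cauchy–Schwarz,
$$\|Q\|\le\sum_k\|P_kQ_kP_k\|+2\Big(\sum_k\|Q_k\|^2\Big)^{1/2}+\sum_{k<k'}\|F_k\|\,\|F_{k'}\|.$$

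Maximize over $D$ and take $L^p$ norms. Different blocks are independent and $p\ge2$, so (5) and Lemma 4 give
$$q_n\le(\kappa_m+\epsilon/2)\tau^2n\ell_n+CK\tau^2n+2\sqrt K\max_kq_{n_k}.$$
For $n<K$ we have directly $q_n\le n^2f_1^2\le CK\tau^2n$. Since $n_k\le2n/K$, induction on $n$ yields
$$q_n\le\frac{\tau^2n\big((\kappa_m+\epsilon/2)\ell_n+CK\big)}{1-4/\sqrt K}.$$
Choose $K$ large in terms of $\epsilon$. ∎

**Lemma 6.** *If $\tau$ is small enough in terms of $\nu$, and $\theta_n\le10^{-3}$, then $r_n\le20\,\theta_n^{3/2}$.*

*Proof.* In this range $n\le\tau^{-2}$, so $\ell_n\le\ell+1$. Since $\ell\to\infty$ and $\kappa_m<0.64$, Lemmas 4 and 5 give $f_n\le\sqrt{\theta_n}$ and $q_n\le\theta_n$.

We use induction, starting from $r_1=0$. Split $[n]$ into two blocks of sizes $n_1,n_2\le2n/3$, and label their expansion terms by 1 and 2. Then
$$R=R_2(P_1+F_1+Q_1+R_1)+(P_2+F_2+Q_2)R_1+F_2Q_1+Q_2F_1+Q_2Q_1.$$
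Put $\theta=\theta_n$. The induction hypothesis gives $r_{n_1}+r_{n_2}\le20\sqrt{2/3}\,\theta^{3/2}$. By independence of the two blocks,
$$r_n\le20\sqrt{2/3}\,\theta^{3/2}\big(1+\sqrt\theta+\theta+20\theta^{3/2}\big)+2\theta^{3/2}+\theta^2\le20\,\theta^{3/2}.\qquad∎$$

### C.2 Proof of Theorem 1

For fixed $0<\delta\le10^{-3}$, we use the block length
$$n=\Big\lfloor\frac\delta{\tau^2\ell}\Big\rfloor.\tag{6}$$
It satisfies $\theta_n\le\delta$. As $\tau\to0$, we have $\theta_n\to\delta$, $\ell_n/\ell\to1$ and $\tau^2n\to0$.

Take $\delta=(\epsilon/80)^2$ and $\nu=8/\epsilon^2$. Apply Lemmas 4 and 6, and Lemma 5 with $\epsilon/4$. For small $\tau$ and all $n'\le n$,
$$\|\Lambda_{n'}\|_{L^p}\le1+(\kappa_m+\epsilon/4)\delta+20\delta^{3/2}+o(1)\le e^{(\kappa_m+\epsilon)\theta_n}.$$

Cut $[L]$ into $\lceil L/n\rceil$ blocks of length at most $n$. Submultiplicativity and independence give
$$\|\Lambda_L\|_{L^p}\le e^{(\kappa_m+\epsilon)(\theta_L+\delta)}\le e^{(\kappa_m+\epsilon)\theta_L+\epsilon/2}.$$

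For an interval $I$, take a maximizing pattern on $I$ and open all gates outside $I$. This pattern is measurable with respect to $\mathcal F_I=\sigma(W_l:l\in I)$, and $\mathbb E[J_{[L]}(D)\mid\mathcal F_I]=J_I(D)$. By Jensen's inequality, $\Lambda_I\le\mathbb E[\Lambda_L\mid\mathcal F_I]$. Lemma 1 and Markov's inequality now give
$$\mathbb P\big(\log\Lambda_L^*>(\kappa_m+\epsilon)\theta_L+\epsilon\big)\le16e^{-p\epsilon/2}=16e^{-4m/\epsilon}\le e^{-m/\epsilon}.\qquad∎$$

## Appendix D. Proofs of Theorem 2 and Proposition 1

We identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^m$.

**Lemma 7.** *Fix $k\ge1$ and $0<\delta\le10^{-3}$, and define $n$ by (6). Let $m>k$, and let $u,v\in\mathbb R^k$ be unit vectors. There is a pattern $D$, depending on $W_1,\dots,W_n$, such that $J_{[n]}(D)$ maps $\mathbb R^k$ into itself and acts there as*
$$\mathbf I+\frac2\pi\Big(1-\frac km\Big)\delta\,uv^\top+\Delta,\qquad\|\Delta\|_{L^2}\le20\delta^{3/2}+o(1).$$

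*Proof.* Use (4) with $S=[k]$. For each $j>k$, choose a partition $\mathcal P_j$ attaining $V^j$. Close gate $j$ at the last layer of each interval of $\mathcal P_j$, and leave all other gates open. Then $D_n=P$ is the projection onto $\mathbb R^k$.

Lemmas 4 and 6, with $\nu=1$, give $\|F+R\|_{L^2}\le20\delta^{3/2}+o(1)$. It remains to identify $PQP$.

Complete $u$ and $v$ to two orthonormal bases of $\mathbb R^k$, and apply (4) to each pair $(u',v')$ of basis vectors. In every case $\mathbb EH^2\le mn^2$. So $H$ contributes at most $\tau^2n=o(1)$ in $L^2$.

For the pair $(u,v)$, Lemma 3(b) and Minkowski's inequality give
$$\Big\|\frac{\tau^2}m\sum_{j>k}V^j-\frac2\pi\Big(1-\frac km\Big)\delta\Big\|_{L^2}=o(1).$$

For any other pair, write $\xi_s'=G_sv'$ and $\eta_s'=G_s^\top u'$. Suppose first that $u'\perp u$. The variables $\eta_t'(j)$ with $j>k$ are independent of the family $(\xi_s(j),\xi_s'(j),\eta_s(j))_{s,\,j>k}$, which determines the partitions. Conditionally on that family, the double sum in (4) is a centered Gaussian with variance at most
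$$\sum_{j>k}4n\max_{t\le n}\Big(\sum_{s\le t}\xi_s'(j)\Big)^2.$$
By Doob's inequality this has mean at most $16mn^2$. So the double sum contributes at most $4\tau^2n=o(1)$ in $L^2$. The case $v'\perp v$ is the same, with $\xi'$ and $\eta'$ exchanged. There are only $k^2$ pairs, so the lemma follows. ∎

**Lemma 8.** *Let $n\le\tau^{-2}$ and let $a\ge0$ be deterministic. Suppose a pattern depending on $W_1,\dots,W_n$ satisfies $J_{[n]}(D)e_1=(1+a+\Delta)e_1$. With $N=\lfloor L/n\rfloor$, there is a random variable $Z\ge0$ such that*
$$\log\Lambda_L\ge N\log(1+a)-Z,\qquad\mathbb EZ\le N\,\mathbb E|\Delta|+C(N+1)\tau\sqrt n.$$
*The same holds for $\Lambda_L^\pm$ if the gates take values in $[-1,1]$.*

*Proof.* On any block, opening only gate 1 multiplies $e_1$ by a factor $\gamma$ as in Lemma 2. On each of the $N$ full blocks, use whichever of the two patterns has the larger gain
$$\Gamma=\max\{|1+a+\Delta|,\ |\gamma|\}.$$
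We claim that
$$\log\Gamma\ge\log(1+a)-|\Delta|-\big|\log|\gamma|\big|.$$
If $\Gamma\ge1$, this holds because $\log$ is increasing and 1-Lipschitz on $[1,\infty)$. If $\Gamma<1$, then $|\Delta|\ge a\ge\log(1+a)$, and we use $\Gamma\ge|\gamma|$.

On the remaining layers, open only gate 1. Multiply the gains and apply Lemma 2. ∎

**Proof of Theorem 2.** Take $\delta=(\epsilon^2/100)^2$. Apply Lemma 7 with $k=1$ and $u=v=e_1$, and then Lemma 8 with $a=\kappa_m\delta$.

For small $\tau$ we have $\delta/2\le\theta_n\le\delta$, and so $\theta_L/\delta-1\le N\le2\theta_L/\delta$. It follows that
$$N\log(1+\kappa_m\delta)\ge(\kappa_m-\delta)\theta_L-\delta$$
and
$$\mathbb EZ\le N\big(20\delta^{3/2}+o(1)\big)+o(1)\le50\sqrt\delta\,(1+\theta_L).$$
By Markov's inequality, $Z\le\epsilon(1+\theta_L)/2$ with probability at least $1-\epsilon$. Since $\delta\le\epsilon/2$, the theorem follows. ∎

**Proof of Proposition 1.** We have $\log\Lambda_L^\pm\le\sum_l\|X_l\|$. This sum is at most $4\tau L/\epsilon$ with probability at least $1-\epsilon/2$.

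For the lower bound, take $\delta=\epsilon/240$ and $n=\lfloor\delta/\tau\rfloor$. Keep gate 1 open. For $j\ge2$, put
$$\xi_s(j)=(G_s)_{j1},\qquad\eta_s(j)=(G_s)_{1j},\qquad\chi_s(j)=\operatorname{sign}\big(\xi_s(j)+\eta_s(j)\big).$$
Set $(D_s)_{jj}=\chi_s(j)\chi_{s+1}(j)$ for $s<n$, and $(D_n)_{jj}=0$. The signs telescope, so
$$Q_{11}=\frac{\tau^2}m\Big(\sum_{j\ge2}\sum_{s<t}\chi_s(j)\xi_s(j)\,\chi_t(j)\eta_t(j)+H\Big).$$

We have $\mathbb E[\chi_s(j)\xi_s(j)]=\mathbb E[\chi_s(j)\eta_s(j)]=1/\sqrt\pi$. Each inner sum therefore has mean $\binom n2/\pi$. Its variance is $O(n^3)$, because terms with disjoint time indices are independent. Hence $Q_{11}=a+o(1)$ in $L^2$, where $a=(1-1/m)\delta^2/(2\pi)$.

Also $\|F_{11}\|_{L^2}\le\tau\sqrt n=o(1)$, and
$$\mathbb E|R_{11}|\le\sum_{i\ge3}\binom ni(2\tau)^i\le2\delta^3.$$
Since $\log(1+a)\ge\delta^2/20$, Lemma 8 gives $\log\Lambda_L^\pm\ge N\delta^2/20-Z$ with $\mathbb EZ\le3N\delta^3+o(1)$. With probability at least $1-\epsilon/2$, we have $Z\le N\delta^2/40+1/2$. Finally $N\ge\tau L/\delta-1$, so on this event $\log\Lambda_L^\pm\ge\delta\tau L/40-1$. ∎

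## Appendix E. Proof of Theorem 3

**Necessity.** Suppose $\tau^2L\log\log L$ is bounded along a subsequence. Then so is $\theta_L$. By Theorem 1 and the proof of Proposition 2, there is a constant $K$ such that, for large $L$ in this subsequence, every $f_b$ is $K$-Lipschitz with probability at least $1/2$. Any such function is at uniform distance at least $1$ from $f(x)=(K+2)x_1$.

**Sufficiency.** Now $\theta_L\to\infty$. Fix $f$ and $\epsilon>0$. Two-layer ReLU networks are dense in $C([0,1]^d)$ [21], so we can choose
$$g(x)=\sum_{i=1}^Ma_i\,\phi(\langle w_i,x\rangle+c_i)\qquad\text{with}\qquad\|g-f\|_\infty\le\epsilon.$$

*Step 1: a program.* Let $L_1=\lfloor L/\sqrt{\theta_L}\rfloor$ and $\gamma=\prod_{L_1<l\le L}(1+(X_l)_{d+1,d+1})$. By Lemma 2 there is a constant $B$ such that $1/B\le|\gamma|\le B$ with probability at least $1-\epsilon$. We condition on the layers after $L_1$ and assume this bound.

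Let $k=d+2$, and write points of $\mathbb R^k$ as $s=(x,y,z)$ with scalars $y,z$. For $i=1,\dots,M$, run the instructions
$$z\leftarrow z+\langle w_i,x\rangle,\qquad z\leftarrow\phi(z+c_i),\qquad y\leftarrow y+(a_i/\gamma)z,\qquad z\leftarrow0.$$
Finish with $(x,z)\leftarrow0$. This program sends $(x,0,0)$ to $(0,g(x)/\gamma,0)$.

*Step 2: implementing the instructions.* Say that a stretch of layers *implements* a continuous map $\Psi:\mathbb R^k\to\mathbb R^k$ if the following holds. For every bounded $\mathcal K\subset\mathbb R^k$ and every offset $o\in\mathbb R^m$, there are biases and an offset $o'$ for which the stretch sends $s+o$ to $\Psi(s)+o'$ for all $s\in\mathcal K$. Consecutive stretches implement the composition of their maps.

Let $\Psi$ be a ReLU or reset instruction. One layer implements $s\mapsto\Psi(s+X's)$, where $X'$ is the upper left $k\times k$ corner of $X_l$. To see this, use large biases to open the gates of the unchanged coordinates, and to close those of the reset coordinates and of all coordinates beyond $k$. For a ReLU instruction, choose the bias of $z$ to cancel the offset and add $c_i$. The error is small because $\mathbb E\|X'\|\le k\tau$.

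Every other instruction is a shear $\mathbf I+a\,uv^\top$, with unit vectors $u\perp v$ and $0\le a\le C$. Let
$$c=\frac2\pi\Big(1-\frac km\Big)\ge\frac2{\pi(k+1)},\qquad N=\Big\lfloor\frac a{c\delta}\Big\rfloor.$$
By Lemma 7 and Proposition 2, $N$ consecutive blocks of length (6) implement the product of the matrices $\mathbf I+c\delta\,uv^\top+\Delta_j$. Since $(uv^\top)^2=0$, this product differs from the shear in norm by at most
$$\delta+e^a\big(e^{\sum_j\|\Delta_j\|}-1\big),\qquad\text{where}\quad\mathbb E\sum_j\|\Delta_j\|\le C\sqrt\delta+o(1).$$
Here $C$ does not depend on $\delta$. The shear uses $Nn\le CL/\theta_L$ layers.

The program has $4M+1$ instructions, whose Lipschitz constants are bounded independently of $L$ and $\delta$. Choose $\delta$ small and then $L$ large. The implementation then fits in the first $L_1$ layers. With probability at least $1-\epsilon$, it ends in a state $(0,\tilde y(x),0)$, up to an offset, with $\|\tilde y-g/\gamma\|_\infty\le\epsilon/B$.

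*Step 3: reaching the output.* In all remaining layers, open only gate $d+1$. The layers up to $L_1$ multiply $\tilde y$ by a factor of mean $1$ and variance at most $e^{\tau^2L_1}-1$, which tends to $0$. The later layers multiply it by $\gamma$. In the last layer, choose the bias of coordinate $d+1$ to cancel the offset.

For large $L$, with probability at least $1-3\epsilon$, we obtain $f_b=\phi(\tilde g)$ for a function $\tilde g$ with $\|\tilde g-g\|_\infty\le2\epsilon$. Since $f=\phi(f)$ and $\phi$ is 1-Lipschitz, $\|f_b-f\|_\infty\le3\epsilon$. ∎
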